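# Negotiation Games with One or Two Nondeterministic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann introduced the termination and concluding-outcome games on negotiations, and announced polynomial algorithms for both on sound, weakly deterministic negotiations. We determine how many nondeterministic agents such algorithms can tolerate. If every agent may have a goal, as in the original definition, the concluding-outcome problem is EXPTIME-complete for sound, weakly deterministic negotiations with a *single* nondeterministic agent, who is never ready for more than two atoms. So the announced bound fails in this generality. For sound negotiations, the termination problem is polynomial with one nondeterministic agent and EXPTIME-complete with two. It remains hard if only one atom lacks a deterministic party or, alternatively, if the number of nondeterministic transitions is bounded by an absolute constant. These results allow any partition of the atoms between the players. We also give lower bounds for partitions induced by coalitions.

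## 1 Introduction

Negotiations are a model of concurrency due to Esparza and Desel [4, 5]. Agents meet in *atoms* and agree on an outcome, which tells each of them the atoms it may join next. An agent is *deterministic* if there is always just one such atom. A negotiation is *sound* if it has no useless atoms and can always be completed.

Hoffmann [7] studied two games on this model. In the *termination game*, Player 1 tries to complete the negotiation. In the *concluding-outcome game*, she must also ensure that the last outcome of each agent lies in a prescribed goal set. Both are EXPTIME-complete in general. The main result of [7] is that an attractor computation on the atoms solves the termination game in polynomial time, provided that the negotiation is sound and every atom is *guarded*, meaning that it has a deterministic party. This covers the sound weakly deterministic negotiations, for which [7] announces the same bound for concluding outcomes.

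The hardness result for sound negotiations [7, Theorem 5.4] puts no bound on nondeterminism. One could therefore hope for polynomial algorithms whenever there are few nondeterministic agents, few unguarded atoms, or few nondeterministic transitions. We refute all three hopes. For sound negotiations with at most $k$ nondeterministic agents and at most $\ell$ unguarded atoms, we obtain a complete classification (Corollary 5.3).

| | Termination | Concluding outcome |
|---|---|---|
| $k=0$ | PTIME [7] | PTIME [7] |
| $k=1$, any $\ell$ | PTIME | EXPTIME-complete |
| $k\ge 2$, $\ell=0$ | PTIME [7] | EXPTIME-complete |
| $k\ge 2$, $\ell\ge 1$ | EXPTIME-complete | EXPTIME-complete |

The lower bounds hold even if no agent is ever ready for more than two atoms. A separate construction shows that a constant number of nondeterministic transitions, one of them with many targets, is enough for hardness (Theorem 5.4).

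The lower bound for concluding outcomes holds for weakly deterministic negotiations (Theorem 4.3). Since PTIME differs from EXPTIME, the announcement in [7] needs a restriction. It is correct when only deterministic agents have nontrivial goals, as in the example treated there (Theorem 5.2). A deterministic agent that is ready for the final atom has had its last outcome, whereas a nondeterministic one may be called again.

The main obstacle in the proofs is soundness. The reduction for deterministic negotiations in [7] punishes a wrong guess by a deadlock, which we cannot do. We instead let independent teams of deterministic agents play without any checks. Afterwards one nondeterministic agent inspects their results by walking through a permutation branching program five times, once from each start node. Whatever the teams did, these walks visit every node exactly once, so no agent is left waiting. The end of the last walk reveals the value of the program.

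The table concerns arbitrary partitions of the atoms between the players. Section 6 shows that it also holds when atoms are controlled by majority vote. If we require majority control, weak determinism and a single nondeterministic agent together, we prove only PSPACE-hardness.

**Related work.** The closest work is [7], from which we take the games, the attractor method and the use of extra agents to break ties. To our knowledge, no EXPTIME lower bound was known for these two games on sound negotiations with a bounded number of nondeterministic agents.

Esparza, Kuperberg, Muscholl and Walukiewicz [6] studied the corresponding boundary for *deciding soundness*. They call negotiations with only guarded atoms weakly non-deterministic. For these they show that soundness is polynomial in the acyclic case, and coNP-hard as soon as nondeterministic agents may have cycles. Our problems assume soundness, and all our instances are sound by construction.

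We use Barrington's theorem [1] and the equality of EXPTIME with alternating polynomial space [2]. Our auxiliary game is in the spirit of the formula games of Stockmeyer and Chandra [8]. Keeping processes in step by counters modulo a constant is a standard technique in distributed computing (see e.g. [3]).

## 2 Negotiations: Syntax and Semantics

We follow [7].

**Negotiations.** Let $A$ be a finite set of agents. An *atom* $n$ has a nonempty set $P_n\subseteq A$ of *parties* and a finite nonempty set of *outcomes*. A *negotiation* consists of a finite set $N$ of atoms, an initial atom $n_0$, a final atom $n_f$, and a transition function $\mathcal X$. All agents are parties of $n_0$ and $n_f$. For each atom $n$, party $c$ and outcome $r$, the set $\mathcal X(n,c,r)$ consists of atoms having $c$ as a party. It is empty exactly when $n=n_f$. We say that $(n,r)$ *sends* $c$ to this set, and we identify singletons with their elements.

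**Semantics.** A *marking* assigns to each agent the set of atoms it is *ready* for. Initially this set is $\{n_0\}$. An atom $n$ is *enabled* if all its parties are ready for it. It can then occur with any outcome $r$, after which each party $c$ is ready for $\mathcal X(n,c,r)$. Other agents are unaffected.

**Soundness.** A negotiation is *sound* if each atom is enabled at some reachable marking, and each finite occurrence sequence from the initial marking is a prefix of one that ends with $n_f$.

**Degrees of nondeterminism.** A triple $(n,c,r)$ with $|\mathcal X(n,c,r)|\ge2$ is a *proper hyper-arc* of $c$. An agent is *deterministic* if it has no proper hyper-arc, and an atom is *guarded* if it has a deterministic party. A negotiation is

- *guarded* if all its atoms are guarded (the property used in [7] under the name "weakly deterministic type 2");
- *weakly deterministic* if for each set $\mathcal X(n,c,r)$ some deterministic agent is a party of all its atoms;
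- *binary* if each set $\mathcal X(n,c,r)$ has at most two atoms.

Every sound, weakly deterministic negotiation is guarded.

## 3 Games on Negotiations

An *arena* is a negotiation with a partition $N=N_1\cup N_2$ into atoms of Player 1 and Player 2. In each step, Scheduler selects a nonempty set of enabled atoms with pairwise disjoint parties. The players simultaneously choose outcomes for their selected atoms, and these outcomes occur. A play continues as long as some atom is enabled. Strategies may depend on the whole past and on the selected set. Player 1 *wins the game* if she has a strategy that wins against all behaviors of Player 2 and Scheduler.

In the *termination game*, she wins the plays that end with $n_f$. In the *concluding-outcome game*, each agent $c$ has a *goal* $G_c$, a set of pairs $(n,r)$ with $n_f\in\mathcal X(n,c,r)$. She wins a play if it ends with $n_f$ and, for each $c$, the last outcome involving $c$ before $n_f$ lies in $G_c$. A goal is *trivial* if it contains all such pairs. Termination is the case in which all goals are trivial.

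The two decision problems ask whether Player 1 wins, and we treat soundness as a promise. Termination is in EXPTIME by [7, Theorem 4.1], which solves a reachability game on the markings. The same argument applies to concluding outcomes if we add one bit per agent, recording whether its latest outcome before $n_f$ is in its goal. So only hardness has to be shown in the completeness results below.

### 3.1 Independent teams

All our reductions use the following auxiliary game. A *team system* consists of $m$ disjoint finite graphs, one for each *team*. Every graph has a start node, and every node belongs to one of the players. Each outcome of a node of team $i$ either leads to a node of the same graph, or *stops* the team with a *report*. We write $\Omega_i$ for the set of reports appearing in graph $i$. We require that $|\Omega_i|\ge2$, that every node is reachable from the start node, and that a stop is reachable from every node.

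Let $\varphi$ be a Boolean formula in variables $y_{i,\omega}$, for $\omega\in\Omega_i$, read as "team $i$ reported $\omega$". In each step of the *team game*, Scheduler selects a nonempty set of running teams. The players simultaneously choose outcomes at the current nodes of these teams. Player 1 wins if all teams stop and their reports satisfy $\varphi$. Formulas use negation and binary conjunction and disjunction.

**Lemma 3.1.** *There are an EXPTIME-hard language $K$, a finite set $\Omega$ and a family $\mathcal F$ of subsets of $\Omega$ with the following property. From a word $w$ one can compute in polynomial time a team system with all $\Omega_i\subseteq\Omega$, and a formula $\varphi$ of depth $\log_2m+O(1)$, such that:*

1. *$\varphi$ holds iff the set of reports made belongs to $\mathcal F$, and some choice of reports falsifies $\varphi$;*
2. *if $w\in K$, then Player 1 wins the team game;*
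3. *if $w\notin K$, then Player 2 and Scheduler can defeat her while selecting only one team per step.*

*Proof.* By [2], we can fix a polynomial-space alternating Turing machine $M$ whose language $K$ is EXPTIME-hard. On input $w$ it works on a circular tape of $m=\mathrm{poly}(|w|)$ cells. We may assume that some transition applies in every configuration, and that $M$ accepts iff the existential player can force an *accepting transition*, that is, a transition into the accepting state. Let $\Delta$ be the set of transitions. We view computations on $w$ as words over $\Delta$.

Each team will write its own version of the computation, called its *history*. It remembers only one tape cell, the control state, the head position, and a short summary of the history.

*Colors.* The *color* of $u\in\Delta^*$ is $(p,\sigma,\tau)$, where $p=|u|\bmod5$ and $\sigma\tau$ are the last two letters of $\bot\bot u$. Two colors $(p,\sigma,\tau)$ and $(p',\sigma',\tau')$ *clash* if, possibly after exchanging them, one of the following holds modulo 5:

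$$p'=p\ \text{ and }\ \tau'\ne\tau;\qquad p'=p+1\ \text{ and }\ \sigma'\ne\tau;\qquad p'=p+2.$$

The colors of $u$ and $u\tau$ do not clash, and no color clashes with itself. The colors of words whose lengths differ by 2 or 3 always clash.

*Teams.* Team $i$ is responsible for cell $i$. Its *states* are tuples $s=(q,h,\alpha,\kappa)$ of a control state, a head position, a symbol for cell $i$, and a color. The initial state is given by the initial configuration and the color of the empty word.

The *options* at $s$ are the transitions leaving $q$. If $h=i$, they must also read $\alpha$. Taking an option appends it to the history and updates $q$, $h$ and $\kappa$ accordingly. If $h=i$, it also replaces $\alpha$ by the symbol written.

For each reachable state $s$ there are three nodes.

- At $n_s^1$, Player 1 stops the team with report $(\kappa,1)$ or continues to $n_s^2$.
- At $n_s^2$, Player 2 stops the team with report $(\kappa,2)$ or continues to $n_s^3$.
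- At $n_s^3$, an option is taken, leading to $n^1_{s'}$ for the updated state $s'$. This node belongs to Player 1 if $h=i$ and $q$ is existential, and to Player 2 otherwise.

The team starts at the first node of its initial state. Whenever its history is a computation, $q$, $h$ and $\alpha$ agree with the configuration reached by that computation.

*Objective.* Let $\Omega$ be the set of all pairs $(\kappa,j)$ with $j\in\{1,2\}$. A set of reports belongs to $\mathcal F$ if

- two of its colors clash, or
- one of its colors ends with an accepting transition, or
- all its reports have second component 2.

Both $\Omega$ and $\mathcal F$ depend only on $M$. Membership in $\mathcal F$ is a fixed Boolean function of the disjunctions $\bigvee_i y_{i,\omega}$, which gives $\varphi$ of the required depth. It is false if Player 1 stops all teams at once. This proves (1).

*Proof of (2).* Let $f$ be a winning strategy of the existential player of $M$. We say that the *alarm* is raised in the first step after which

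- (i) two histories differ in length by at least 3, or
- (ii) two histories have different letters at some position, or
- (iii) some history contains an accepting transition.

Histories of stopped teams are included. Until the alarm has been raised, Player 1 never stops a team. When she must take an option after a history $u$ that is a computation, she takes $f(u)$. After the alarm she stops every team at the first opportunity. Her other choices are arbitrary.

Suppose the alarm is raised. Then every team stops within three more moves of its own. A team that appends a letter in the alarm step or later arrives at a node $n_s^1$, where it will be stopped. Hence, from just before the alarm step to the end of the play, each history gains at most one letter.

In case (i), the lengths differed by at most 2 before the step. So the longer history has just grown, the shorter has not, and the difference is exactly 3. The final difference is 2 or 3, and the reported colors clash.

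In case (ii), let teams $i$ and $j$ disagree at position $t$. The disagreement is new, so one of them, say $i$, has just appended its $t$-th letter. Its final history has length $t$. Before the step, the history of $j$ had length at most $(t-1)+2$. Its final length is therefore $t$, $t+1$ or $t+2$. These possibilities give the three kinds of clash, respectively.

In case (iii), the accepting transition has just been appended, and it remains the last letter of that history. So Player 1 wins in all three cases.

Now suppose the alarm is never raised. If the play is finite, then Player 2 has stopped all teams, and Player 1 wins. If it is infinite, some history grows without bound. Since (i) and (ii) never hold, all histories converge to the same infinite word $z$.

We show by induction that every prefix $u$ of $z$ is a computation consistent with $f$. Suppose this holds for $u$, and let the head be on cell $i$ after $u$. Team $i$ took the next letter of $z$ as an option after history $u$. So this letter is an applicable transition, and it equals $f(u)$ if the control state is existential. This completes the induction. As $f$ is winning, $z$ contains an accepting transition, which raises the alarm, a contradiction.

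*Proof of (3).* The universal player of $M$ has a strategy $f'$ that avoids accepting transitions forever. Player 2 and Scheduler play in rounds. At the start of a round, all teams are at nodes $n_s^1$ and have the same history $u$, a computation consistent with $f'$.

Scheduler first selects the team under the head three times. Player 2 continues, and takes the option $f'(u)$ if the choice is his. Let $\tau$ be the letter appended. Scheduler then selects each other team three times, and Player 2 continues and copies $\tau$. If Player 1 never stops a team, the play is infinite and she loses.

When she first stops a team, all the others are at nodes $n_s^1$. Scheduler now runs them one by one, and Player 2 stops each team that she lets continue. No further letter is appended, so every history is $u$ or $u\tau$. There is no clash and no accepting transition, and some report has second component 1. So she loses again. ∎

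## 4 The Concluding-Outcome Problem

A team is easily represented by deterministic agents that move together. The difficulty is to evaluate $\varphi$ with one additional agent. That agent cannot carry information through an atom, because its next set of atoms depends only on the atom and its outcome. Moreover, every agent waiting to meet it must eventually be served. Permutation branching programs solve both problems.

**Theorem 4.1 (Barrington [1]).** *From a formula $\varphi$ of depth $d$ one can compute, in time polynomial in $|\varphi|$ and $4^d$, a sequence of instructions $(z_j,\pi_j^0,\pi_j^1)$, for $j=1,\dots,L$ with $1\le L\le4^d$, with the following property. Each $z_j$ is a variable of $\varphi$, and each $\pi_j^\beta$ is a permutation of $\{0,\dots,4\}$. For every assignment, the composition $\pi_L^{z_L}\circ\dots\circ\pi_1^{z_1}$ is $x\mapsto x+1\bmod5$ if $\varphi$ is true, and the identity otherwise.*

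Given a team system and a formula $\varphi$, we take this program and build an arena $\mathcal N$.

**Agents.** Team $i$ consists of a *captain* and of five *messengers* $(j,0),\dots,(j,4)$ for each instruction $j$ whose variable has the form $y_{i,\omega}$. There are two further agents, a *dispatcher* $D$ and the agent $a$.

**Team atoms.** Each node of team $i$ becomes an atom with the same owner and outcomes, whose parties are the members of the team. An outcome leading to a node sends all members there. A stopping outcome sends the captain to $d_0$, and each messenger $(j,x)$ to $v_{j,x}^\beta$, where $\beta$ is the value that the report gives to $z_j$. The initial atom sends each team to its start node, and $D$ and $a$ to $d_0$.

**Inspection atoms.** Write $d_5=n_f$, and put

$$V_{j,x}=\{v_{j,x}^0,v_{j,x}^1\},\qquad H_0=\{d_1,d_5\},\qquad H_x=\{d_x,d_{x+1}\}\quad(1\le x\le4).$$

The remaining atoms are listed below. Like $n_0$ and $n_f$, they have a single outcome, so their owner is irrelevant.

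| Atom | Parties | Effect |
|---|---|---|
| $d_0$ | captains, $D$, $a$ | captains to $n_f$; $D$ to $d_1$; $a$ to $V_{1,0}$ |
| $d_x$, $1\le x\le4$ | $D$, $a$ | $D$ to $d_{x+1}$; $a$ to $V_{1,x}$ |
| $v_{j,x}^\beta$, $j<L$ | $(j,x)$, $a$ | $(j,x)$ to $n_f$; $a$ to $V_{j+1,\pi_j^\beta(x)}$ |
| $v_{L,x}^\beta$ | $(L,x)$, $a$ | $(L,x)$ to $n_f$; $a$ to $H_{\pi_L^\beta(x)}$ |

**Goals.** The goal of $a$ consists of the outcomes that send it to $H_0$. This is a legal goal because $n_f\in H_0$. All other goals are trivial.

**Lemma 4.2.** *The arena $\mathcal N$ is sound, weakly deterministic and binary, and $a$ is its only nondeterministic agent. Player 1 wins its concluding-outcome game iff she wins the team game.*

*Proof.* The only sets with more than one atom are the $V_{j,x}$ and the $H_x$. They have two atoms each and are used only by $a$. Messenger $(j,x)$ is a party of both atoms of $V_{j,x}$, and $D$ is a party of both atoms of $H_x$. Every atom is guarded, which takes care of singletons. This proves the syntactic claims.

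After $n_0$, agent $a$ waits at $d_0$ until all captains arrive. Until then only team atoms are enabled, and different teams have disjoint sets of parties. This part of a play is thus exactly a play of the team game.

Suppose all teams have stopped, which fixes the variables. Let $\rho_j=\pi_j^{z_j}\circ\dots\circ\pi_1^{z_1}$, with $\rho_0$ the identity. We claim that the rest of the play is forced. It consists of five *passes* $x=0,\dots,4$, followed by $n_f$. In pass $x$, atom $d_x$ occurs, and then $a$ meets the messengers

$$(1,\rho_0(x)),\ (2,\rho_1(x)),\ \dots,\ (L,\rho_{L-1}(x))$$

in this order.

To see this, note first that $a$ is a party of every atom that can still occur. Since $\rho_{j-1}$ is injective, messenger $(j,\rho_{j-1}(x))$ has not been met in an earlier pass. So when $a$ is sent to $V_{j,\rho_{j-1}(x)}$, exactly one atom is enabled, namely the one whose superscript is the value of $z_j$.

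At the end of pass $x$, agent $a$ is ready for $H_x$ if $\varphi$ is false, and for $H_{(x+1)\bmod5}$ if it is true. Both sets contain $d_{x+1}$, the only atom for which $D$ is ready. For $x<4$, the next pass therefore begins. After five passes every messenger has been met, because each $\rho_{j-1}$ is surjective. Hence all agents are ready for $n_f$, and the claim follows.

The last pass ends in $H_0$ if $\varphi$ is true, and in $H_4$ otherwise. So the goal of $a$ is met exactly when $\varphi$ holds, and the two games have the same winner.

It remains to check soundness. Every occurrence sequence can be completed by stopping the running teams and finishing the passes. Every team atom can be reached by running its team alone. Each $d_x$ occurs in every complete run, and $v_{j,x}^\beta$ occurs in every complete run with $z_j=\beta$. Both values of $z_j$ are possible, since every team has at least two reports. ∎

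**Theorem 4.3.** *The concluding-outcome problem is EXPTIME-complete for sound, weakly deterministic, binary arenas with exactly one nondeterministic agent. This holds even if all other agents have trivial goals.*

*Proof.* Apply Lemma 4.2 to the team games of Lemma 3.1. The depth of $\varphi$ is $\log_2m+O(1)$, so $L=O(m^2)$ and the reduction is polynomial. ∎

## 5 The Termination Problem

The arenas of Theorem 4.3 are guarded, so their termination games are easy by [7, Theorem 5.2]. We now show that the hypothesis of that theorem cannot be dropped even for one atom with two parties.

**Theorem 5.1.** *The termination problem is EXPTIME-complete for sound binary arenas with exactly two nondeterministic agents and exactly one unguarded atom.*

*Proof.* Take the arena of Theorem 4.3. Add an agent $b$ and an atom $n_\infty$ of Player 2 with parties $a$ and $b$. This atom has two outcomes: `again` sends both parties to $n_\infty$, and `quit` sends both to $n_f$. Agent $b$ is also a party of $n_0$, $d_4$ and $n_f$. It is sent by $n_0$ to $d_4$, and by $d_4$ to $\{n_\infty,n_f\}$. Finally, replace $H_4=\{d_4,n_f\}$ by $\{d_4,n_\infty\}$. The result is binary, and $n_\infty$ is its only unguarded atom.

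Agent $b$ is not ready for $n_\infty$ before the last pass starts. So plays are unchanged up to the end of that pass. If $\varphi$ is true, then $a$ is sent to $H_0$ and only $n_f$ is enabled. If $\varphi$ is false, then only $n_\infty$ is enabled, and Player 2 can choose `again` forever. Thus Player 1 wins the termination game iff she wins the team game.

Thanks to `quit`, every occurrence sequence can still be completed. All old atoms can still be enabled, and so can $n_\infty$, because $\varphi$ can be falsified. Hence the arena is sound. ∎

Unguarded atoms with a single party are harmless. This follows from a small extension of the attractor argument of [7], which also recovers the valid part of the claim about concluding outcomes.

**Theorem 5.2.** *For sound arenas in which every unguarded atom has exactly one party, the termination problem is in PTIME. So is the concluding-outcome problem, provided that all nondeterministic agents have trivial goals.*

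*Proof.* It suffices to prove the second statement. Call $(n,r)$ *forbidden* if it sends a deterministic agent $c$ to $n_f$ but does not belong to $G_c$. Player 1 wins a play iff it ends with $n_f$ and contains no forbidden outcome.

An atom is *pending* if a deterministic agent is ready for it, or if it is unguarded and its party is ready for it. Every enabled atom is pending, and every pending unguarded atom is enabled.

Let $S(n,r)$ consist of the atoms to which $(n,r)$ sends deterministic parties, and the unguarded atoms to which it sends nondeterministic parties. After $(n,r)$ occurs, all atoms of $S(n,r)$ are pending, and they include all newly pending atoms.

Put $\mathcal A_0=\emptyset$. Call $(n,r)$ *$t$-good* if it is not forbidden and $S(n,r)\subseteq\mathcal A_t$. Let $\mathcal A_{t+1}$ contain the atoms of $N_1$ that have a $t$-good outcome, and the atoms of $N_2$ all of whose outcomes are $t$-good. These sets increase, and their union $\mathcal A$ is computable in polynomial time. The *rank* of $n\in\mathcal A$ is the least $t$ with $n\in\mathcal A_t$. We show that Player 1 wins iff $n_0\in\mathcal A$.

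(⇐) At her atoms of rank $t+1$, Player 1 chooses a $t$-good outcome. Then all pending atoms stay in $\mathcal A$, and no forbidden outcome occurs. The successive atoms of a deterministic agent have decreasing ranks, so guarded atoms occur only finitely often. From then on only unguarded atoms occur, and the successive atoms of each agent again have decreasing ranks. Hence the play is finite, and by soundness it ends with $n_f$.

(⇒) Suppose $n_0\notin\mathcal A$. At his atoms outside $\mathcal A$, Player 2 chooses an outcome that is forbidden or satisfies $S(n,r)\not\subseteq\mathcal A$. At atoms of Player 1 outside $\mathcal A$, every outcome is of this kind. Scheduler selects one atom per step, and takes a pending unguarded atom outside $\mathcal A$ whenever there is one.

We claim that, until a forbidden outcome occurs, some pending atom lies outside $\mathcal A$. This holds initially, and it is preserved when the selected atom lies outside $\mathcal A$. If the selected atom lies in $\mathcal A$, then by Scheduler's rule some deterministic agent is waiting at an atom outside $\mathcal A$. This agent is not a party of the selected atom, so it keeps waiting, and the claim follows. Since no atom is pending after $n_f$, Player 1 loses. ∎

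**Corollary 5.3.** *Fix $k,\ell\ge0$, and consider sound arenas with at most $k$ nondeterministic agents and at most $\ell$ unguarded atoms.*

*(a) The termination problem is in PTIME if $k\le1$ or $\ell=0$, and EXPTIME-complete otherwise.*

*(b) The concluding-outcome problem is in PTIME if $k=0$, and EXPTIME-complete otherwise.*

*Proof.* If $k\le1$, every unguarded atom has one party. Now apply Theorems 4.3, 5.1 and 5.2. ∎

In our arenas, agent $a$ has many proper hyper-arcs. One might still expect tractability when their total number is bounded. This fails too, provided that one of them may have many targets.

**Theorem 5.4.** *There is a constant $C$ such that the termination problem is EXPTIME-complete for sound arenas with at most two nondeterministic agents, at most $C$ proper hyper-arcs and at most $C$ unguarded atoms.*

*Proof.* We use the team games of Lemma 3.1 with a different inspection. Agent $a$ collects the reports, and agent $b$ stores the set of reports seen so far.

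Each team now consists of a captain and one messenger. When team $i$ stops with report $\omega$, its captain is sent to $d$ and its messenger to $v_{i,\omega}$. Let $\Omega'=\Omega\cup\{\mathrm{end}\}$. For $X\subseteq\Omega$, let $B_X=\{t_{\omega,X}:\omega\in\Omega'\}$. The initial atom starts the teams and sends $a$ to $d$ and $b$ to $B_\emptyset$. The atom $n_\infty$ is as in Theorem 5.1. The remaining atoms have one outcome each.

| Atom | Parties | Effect |
|---|---|---|
| $d$ | captains, $a$ | captains to $n_f$; $a$ to $g$ |
| $g$ | $a$ | $a$ to the set of $e$ and all $v_{i,\omega}$ |
| $v_{i,\omega}$, $\omega\in\Omega_i$ | messenger $i$, $a$ | messenger to $e$; $a$ to $g_\omega$ |
| $e$ | messengers, $a$ | messengers to $n_f$; $a$ to $g_{\mathrm{end}}$ |
| $g_\omega$, $\omega\in\Omega'$ | $a$ | $a$ to $\{t_{\omega,X}:X\subseteq\Omega\}$ |
| $t_{\omega,X}$, $\omega\in\Omega$ | $a$, $b$ | $a$ to $g$; $b$ to $B_{X\cup\{\omega\}}$ |
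| $t_{\mathrm{end},X}$ | $a$, $b$ | both to $n_f$ if $X\in\mathcal F$, otherwise both to $n_\infty$ |

Once all teams have stopped, $a$ meets each messenger once, in an order chosen by Scheduler. After each meeting, the only atom $t_{\omega,X}$ that becomes enabled is the one where $\omega$ is the new report and $X$ is the set of earlier reports. Atom $e$ can occur only after all meetings, and it leads to $t_{\mathrm{end},X}$ for the set $X$ of all reports. So Player 1 forces termination iff she wins the team game. As before, every occurrence sequence can be completed.

To obtain soundness, we delete the atoms that are never enabled. This empties no set $\mathcal X(n,c,r)$ of a remaining non-final atom, since each of its outcomes occurs in a complete run. Only atoms $g_\omega$ and $t_{\omega,X}$ can be affected.

- For $\omega\in\Omega$, atom $g_\omega$ can be enabled iff $\omega$ belongs to some $\Omega_i$.
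- For $\omega\in\Omega$, atom $t_{\omega,X}$ can be enabled iff some team can report $\omega$ while some subset of the other teams reports exactly the set $X$.
- Atom $t_{\mathrm{end},X}$ can be enabled iff all teams together can report exactly $X$.

These conditions can be checked in polynomial time by going through the teams and maintaining the family of attainable subsets of the fixed set $\Omega$.

Proper hyper-arcs leave only $g$, the $g_\omega$, the $t_{\omega,X}$ and, for agent $b$, the initial atom. They all belong to $a$ or $b$. The unguarded atoms are among $g$, the $g_\omega$, the $t_{\omega,X}$ and $n_\infty$. Both numbers are bounded in terms of $|\Omega|$ alone. ∎

## 6 Coalitions

In a *coalition arena*, the partition is induced by a set of agents: Player 1 owns the atoms at which this coalition has a strict majority of the parties [7, Section 3.1]. The next theorem shows that Corollary 5.3 also holds for coalition arenas. We no longer claim that the arenas are binary.

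**Theorem 6.1.** *The following problems are EXPTIME-complete for sound coalition arenas:*

*(a) the concluding-outcome problem for weakly deterministic arenas, with no bound on the number of nondeterministic agents;*

*(b) the concluding-outcome problem for guarded arenas with one nondeterministic agent;*

*(c) the termination problem for arenas with two nondeterministic agents and one unguarded atom.*

*Proof.* Start from the arena of Theorem 4.3 for (a) and (b), and from that of Theorem 5.1 for (c). Give each team even size by adding a second captain if necessary, and put half of each team in the coalition. All team atoms are now tied. It remains to break the ties at those intended for Player 1.

For (a), add one coalition agent per team, with a trivial goal. It is a party of $n_0$, $n_f$ and the atoms of Player 1 in that team. Between $n_0$ and $n_f$, it is always ready for these team atoms and for $n_f$. It never blocks an atom, so soundness and the game are unchanged. The team's captain is a party of all atoms it is ready for, so weak determinism is preserved.

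For (b) and (c), put $a$ in the coalition and make it a party of all team atoms of Player 1. Let $n_0$ and these atoms send $a$ to the set consisting of these atoms and $d_0$. The occurrence sequences are unchanged. The only effect on the game is that Scheduler cannot select two team atoms of Player 1 in one step. By parts (2) and (3) of Lemma 3.1, this does not change the winner. In (c) we leave $b$ outside the coalition, so $n_\infty$ is tied and belongs to Player 2. ∎

If we impose weak determinism, a single nondeterministic agent and majority control together, the same inspection yields a weaker bound. This bound needs no help from Scheduler.

**Theorem 6.2.** *The concluding-outcome problem is PSPACE-hard for sound, weakly deterministic, binary coalition arenas with one nondeterministic agent, even if no reachable marking enables two atoms.*

*Proof.* Let $Q_1y_1\cdots Q_my_m\,\varphi$ be a quantified Boolean formula, with $\varphi$ in conjunctive normal form and written with logarithmic depth. Team $i$ has a single node, with two outcomes that stop it with report 0 or 1. We identify $y_i$ with $y_{i,1}$ and build the arena of Lemma 4.2, using two captains per team.

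Make $a$ a party of all team atoms. Let $n_0$ send it to the atom of team 1, let each team atom send it to the next one, and let the last send it to $d_0$. The coalition consists of the teams of the existential variables. Each team has at least two members, so the coalition has a majority at a team atom iff its variable is existential.

The variables are now chosen in quantifier order by the appropriate players, and every assignment is possible. The inspection proceeds as in Lemma 4.2. So the arena has the stated properties, and Player 1 wins iff the quantified formula is true. ∎

## 7 Conclusions

For sound negotiations, we have classified both games by the number of nondeterministic agents and the number of unguarded atoms. The attractor method of [7] extends to any number of unguarded atoms with one party, but a single unguarded atom with two parties makes termination EXPTIME-complete. For concluding outcomes, one nondeterministic agent with a nontrivial goal has the same effect, even under weak determinism.

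Two gaps remain. We have not optimized the constant of Theorem 5.4; by Theorem 5.2, hardness needs at least two proper hyper-arcs. For sound, weakly deterministic coalition arenas with one nondeterministic agent, the concluding-outcome problem is PSPACE-hard and in EXPTIME, and we do not know its exact complexity.
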